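# Optimal rates in latent factor regression with one pure variable per factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient $\beta$ of a regression on $K$ latent factors can be estimated at rate $n^{-1/2}$ when each factor has two pure variables. We determine the optimal rate when each factor has only one, so that the error variances must be learned from features that belong to several clusters. We assume that the dimensions are fixed, the error variances are identified, the remaining loading rows have $\ell_1$-norm below one, and $\beta$ has no zero entry.

For Gaussian data, the smallest honest confidence sets have diameter of order $n^{-1/(2\alpha)}$. We give an exact variational formula for $\alpha$, valid for every loading matrix and almost every factor covariance. When the Jacobian has corank one, the formula becomes a recursion on linear subspaces.

We then determine how slow the rate can be. If no feature belongs to more than $s$ clusters, then $\alpha\le 8\cdot 2^{\min(2s,\sqrt{2K})}$ for almost every factor covariance, whatever the number of features. This is sharp up to a constant factor in $\log\alpha$. In fact, every integer $h\ge2$ is the exponent at almost all parameter values of some loading pattern with $K=O(\log^2h)$ and $s=O(\log h)$. The same exponent governs the estimation of the unique variances in unrestricted factor analysis.

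## 1 Introduction

Latent factor regression links a response $Y\in\mathbb R$ and features $X\in\mathbb R^p$ through an unobserved vector $Z\in\mathbb R^K$:

$$Y=Z^\top\beta+\varepsilon,\qquad X=AZ+W. \tag{1}$$

Here $Z$, $W$ and $\varepsilon$ are centered and independent. The factor covariance $C=\mathrm{Cov}(Z)$ is unrestricted, and the covariance $\Gamma$ of $(W,\varepsilon)$ is diagonal. A feature equal to $\pm Z_k$ plus noise is a *pure variable* of factor $k$. It gives that factor, and hence $\beta_k$, a meaning.

Bing, Bunea and Wegkamp (2019) developed inference for $\beta$ when each factor has at least two pure variables, at unknown positions. They called this model Essential Regression, and obtained a Gaussian limit at rate $n^{-1/2}$. In their Appendix A they also showed that one pure variable per factor identifies $A$, provided that $\Gamma$ is known.

This paper studies the statistical question left by that observation. Suppose that $\Gamma$ is unknown, but is determined by the covariance of the data. How accurately can $\beta$ be learned?

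### 1.1 A framework for regression with a single pure variable per factor

With two pure variables, the variance of $Z_k$ is an observed covariance, up to sign. With one, it has to be separated from the error variance by means of the other variables. This requires solving a system of rational equations in $K$ unknowns.

Classical asymptotic theory for factor models (Anderson and Rubin, 1956; Anderson and Amemiya, 1988) assumes that the Jacobian of this system is injective. Below the Ledermann bound, that is true for almost every dense loading matrix (Shapiro, 1985).

Clusterable features, however, have sparse loadings: feature $j$ belongs to cluster $k$ only if $A_{jk}\ne0$. We will see that the zeros can make the Jacobian singular for all values of the other loadings, while the correlations among the factors still identify the model. Identification then takes place at a higher order, and that order sets the rate.

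### 1.2 Our contributions

All statements below concern fixed $p$ and $K$, under Assumptions 1–3 of Section 2. The lower bounds and confidence sets are for Gaussian data. We write $s=\max_j\|A_{j\cdot}\|_0$ for the largest number of clusters that contain one feature.

**The optimal rate and a formula for it.** Theorem 2 shows that the optimal rate is $n^{-1/(2\alpha)}$, where $\alpha$ is the order of identification. It is attained without knowledge of $\alpha$ or of the pure variables. This reduction is standard, and the substance lies in finding $\alpha$.

Theorem 3 gives an exact formula for $\alpha$, for every $(A,\beta)$ and almost every $C$, with no condition on the rank of the Jacobian. Theorem 4 turns it into a polynomial-time recursion when the corank is one. It also shows that, for almost every $C$, a singular Jacobian limits every coefficient $\beta_k$ to the rate $n^{-1/4}$ or slower.

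**The range of possible rates.** Theorems 5 and 6 show that the largest exponent occurring on a set of covariances of positive measure grows as

$$2^{\Theta(\min(s,\sqrt K))}.$$

It is therefore controlled by the overlap of the clusters, uniformly in $p$ and $K$. Each of the rates $n^{-1/4},n^{-1/6},n^{-1/8},\dots$ is optimal at almost all parameter values of some loading pattern. The table summarizes these results.

| Setting | Bound on $\alpha$ | Values attained |
|---|---|---|
| $C$ diagonal, or $s\le2$ | $\alpha=1$ | $1$ |
| Almost every $C$ | $8\cdot2^{\min(2s,\sqrt{2K})}$ | every integer $h\ge2$, with $K=O(\log^2h)$ and $s=O(\log h)$ |
| Every $C$ | $(2K)^K$ | $2^m$, with $K=15m-2$ and $s\le20$ |

**Consequences for factor analysis.** After a change of factor basis, every loading matrix of rank $K$ contains an identity block. The formula and the bounds in terms of $K$ thus apply to the unique variances of an arbitrary identified factor model; see Remark 1.

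**Relation to earlier work.** Conditions for identifying $\Gamma$ go back to Anderson and Rubin (1956). Bekker and ten Berge (1997) treat generic dense loadings, and our Lemma 8 is a dimension count in their spirit. Hosszejni and Frühwirth-Schnatter (2022), Drton et al. (2023) and Sturma et al. (2025) study sparse loadings with uncorrelated factors. These papers concern identifiability or dimension, and do not derive rates.

Bai and Li (2012) obtain root-$n$ inference with one known pure variable per factor, when $p\to\infty$ and all factors are pervasive. Drton (2009) and Drton et al. (2025) study the effect of singularities of factor models on likelihood ratio tests and marginal likelihoods.

Slow rates under a singular Jacobian appear in Sargan (1983), Rotnitzky et al. (2000) and Dovonon and Renault (2013). In the general theory the order of identification is a hypothesis, whereas here it is the quantity to be found. The closest analogue of Theorem 3 is the work of Ho and Nguyen (2019), who relate rates in finite mixtures to the solvability of polynomial systems.

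We borrow three ideas. The reduction to a modulus of continuity follows Donoho and Liu (1991) and Cai and Low (2015). Lifting a regular solution of an initial system is the Newton–Puiseux method, as in Huber and Sturmfels (1995). Repeated squaring is the usual source of large Łojasiewicz exponents (Kollár, 1999).

We do not treat growing dimensions, and we do not claim that the estimator of Section 3 can be computed in polynomial time.

### 1.3 Organization of the paper

Section 2 states the assumptions and defines $\alpha$. Section 3 constructs the estimator and the confidence set. Section 4 contains the main results, which are proved in Appendices A–E.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $D_x=\mathrm{diag}(x)$, and $\Omega=C^{-1}$. For a symmetric matrix $M$, the vector $\mathrm{off}(M)$ lists the off-diagonal entries, indexed by unordered pairs. Coefficients are compared through

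$$d(\beta',\beta)=\min_P\|\beta'-P\beta\|,$$

where $P$ ranges over the signed permutation matrices. "Almost every" refers to Lebesgue measure. An exceptional set of covariances may depend on the loadings.

## 2 Modeling assumptions and identifiability

### 2.1 Modeling assumptions

For $\theta=(A,\beta,C,\Gamma)$, the covariance of $(X,Y)$ is

$$\Sigma(\theta)=L+\Gamma,\qquad L=\bar AC\bar A^\top,\qquad \bar A=\begin{pmatrix}A\\ \beta^\top\end{pmatrix}.$$

Let $\Theta_K$ be the set of parameters with $K$ factors that satisfy the following assumption.

**Assumption 1.** Every row of $A$ has $\ell_1$-norm at most one. For each $k$, some row of $A$ equals $\pm e_k^\top$. The matrices $C$ and $\Gamma$ are positive definite, and $\Gamma$ is diagonal.

The next two assumptions concern only the true parameter $\theta$, with $\Sigma=\Sigma(\theta)$.

**Assumption 2.** The first $K$ rows of $A$ form $I_K$, and its other rows have $\ell_1$-norm less than one. No entry of $\beta$ is zero.

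**Assumption 3.** If $\Sigma=L'+\Gamma'$, where $L'\succeq0$ has rank at most $K$ and $\Gamma'\succeq0$ is diagonal, then $\Gamma'=\Gamma$.

Assumption 3 is the usual identifiability of the unique variances. The ordering and signs in Assumption 2 are notational. The statistician knows neither the pure variables nor the zeros of $A$.

Put $I=\{1,\dots,K\}$, and let $J$ index the other $r=p+1-K$ variables, including $Y$. Then

$$\bar A=\begin{pmatrix}I_K\\ B\end{pmatrix},\qquad B=(b_1,\dots,b_K)\in\mathbb R^{r\times K}. \tag{2}$$

The *children* of factor $a$ are the variables $j\in J$ with $B_{ja}\ne0$. A *pattern* specifies the children of each factor. We write $\Theta_K^I$ for the parameters in $\Theta_K$ whose first $K$ loading rows form $I_K$.

### 2.2 Identifiability of $\beta$: the order of identification

Suppose that we transfer an amount $x_a$ of variance from the error of the $a$th pure variable to its factor. To preserve the covariances with the pure variables, we must set

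$$C_x=C+D_x,\qquad B_x=BC(C+D_x)^{-1}.$$

Choose $\Gamma_x$ so that the diagonal of $\Sigma$ is preserved too, and call the resulting parameter $\theta_x$. The only remaining discrepancy is in the covariances within $J$. It equals

$$f(x)=\mathrm{off}\big\{B[C-C(C+D_x)^{-1}C]B^\top\big\}.$$

Define

$$b_a\odot b_c=\tfrac12\,\mathrm{off}(b_ab_c^\top+b_cb_a^\top),\qquad \Phi x=\sum_ax_a\,b_a\odot b_a.$$

The identity $C-C(C+D)^{-1}C=D-D(C+D)^{-1}D$ gives

$$f(x)=\Phi x-\sum_{a,c}\big[(C+D_x)^{-1}\big]_{ac}\,x_ax_c\;b_a\odot b_c. \tag{3}$$

Thus $\Phi$ is the Jacobian of $f$ at zero. It does not depend on $C$.

We use two facts about semialgebraic functions (Bochnak, Coste and Roy, 1998). Minimizers in a semialgebraic family can be selected semialgebraically. A bounded semialgebraic function of small $t>0$ is a convergent power series in $t^{1/q}$, for some integer $q$. Consequently, either

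$$\min_{\|x\|_\infty=t}\|f(x)\|\asymp t^\alpha\qquad(t\downarrow0) \tag{4}$$

for a rational number $\alpha\ge1$, or the minimum vanishes for all small $t$. In the second case we put $\alpha=\infty$. We call $\alpha=\alpha(B,C)$ the *exponent*.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For small $x$, we have $\theta_x\in\Theta_K^I$ and $\|\Sigma(\theta_x)-\Sigma\|\asymp\|f(x)\|$. The coefficient of $\theta_x$ is*

$$\beta_x=\beta-(C+D_x)^{-1}D_x\beta,$$

*and $d(\beta_x,\beta)\asymp\|x\|$.*

*(b) Under Assumption 3, $\alpha$ is finite. For all $\theta'\in\Theta_K$ with $\Sigma(\theta')$ close enough to $\Sigma$,*

$$\|\Gamma'-\Gamma\|+d(\beta',\beta)\lesssim\|\Sigma(\theta')-\Sigma\|^{1/\alpha}.$$

*(c) If $\alpha(B,C)$ is finite, then Assumption 3 holds for all sufficiently small $\Gamma$.*

## 3 Estimation of $\beta$

We observe $n$ independent copies of $(X,Y)$, with second moment matrix $\widehat\Sigma$.

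1. Compute $\Delta_k=\inf_{\theta'\in\Theta_k}\|\widehat\Sigma-\Sigma(\theta')\|$ for $k\le p$.
2. Let $\widehat K$ be the smallest $k$ with $\Delta_k\le\sqrt{\log n/n}$, or $p$ if there is none.
3. Choose $\widehat\theta\in\Theta_{\widehat K}$ that comes within $1/n$ of the infimum. Let $\widehat\beta$ be its coefficient.

For inference, fix $\gamma\in(0,1/3)$. Let $q_n$ be the $(1-\gamma)$-quantile of $\|\widehat\Sigma-I_{p+1}\|$ for a standard normal sample. Given $K$, put

$$\mathcal C_n=\Big\{\beta':\ \theta'\in\Theta_K,\ \ \big\|\Sigma(\theta')^{-1/2}\,\widehat\Sigma\,\Sigma(\theta')^{-1/2}-I_{p+1}\big\|\le q_n\Big\}.$$

A confidence set is *honest* over a class if its coverage is at least $1-\gamma$ at every parameter in that class.

## 4 Statistical guarantees

### 4.1 Lower bounds, rates of convergence and optimality

**Theorem 2.** *Fix $\theta$ satisfying Assumptions 1–3, and put $\delta_n=n^{-1/(2\alpha)}$.*

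*(a) Let the data be Gaussian. There are $\kappa>0$ and parameters $\theta_n\to\theta$ in $\Theta_K^I$ such that, for large $n$,*

$$\inf_{\widetilde\beta}\ \max_{\theta'\in\{\theta,\theta_n\}}\mathbb P_{\theta'}\big\{d(\widetilde\beta,\beta')\ge\kappa\delta_n\big\}\ge\tfrac13.$$

*Moreover, every confidence set that is honest over $\Theta_K^I$ has $d$-diameter at least $\kappa\delta_n$, with $\mathbb P_\theta$-probability at least $1-3\gamma$.*

*(b) If the data have finite fourth moments, then $\mathbb P(\widehat K=K)\to1$ and $d(\widehat\beta,\beta)=O_P(\delta_n)$.*

*(c) For Gaussian data, $\mathcal C_n$ is honest over $\Theta_K$ for every $n$. Its $d$-diameter at $\theta$ is $O_P(\delta_n)$.*

The lower bounds hold even when $K$ and the pure variables are known.

### 4.2 An exact formula for the exponent

The hardest alternatives move different factor variances at different speeds, say $x_a\asymp t^{w_a}$. A quadratic term of (3) created by the larger coordinates can then be cancelled by the linear term of smaller ones. We now describe exactly how long such cancellation can continue.

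A *weight vector* $w$ has entries that are rational and at least one, or infinite. Let $E_w$ be the set of finite values among the numbers $w_a$ and $w_a+w_c$. Put

$$F_e=\mathrm{span}\{b_a\odot b_c:\ w_a+w_c\le e\}, \tag{5}$$

and define $F_{<e}$ with a strict inequality.

Call $w$ *feasible below* $h\in[1,\infty]$ if there are vectors $x^e\in\mathbb R^K$, indexed by the $e\in E_w$ with $e<h$, such that:

- $x^e_a=0$ whenever $w_a>e$;
- $u_a:=x_a^{w_a}$ is nonzero whenever $w_a<h$;
- for each of these $e$,

$$\Phi x^e-\sum_{w_a+w_c=e}\Omega_{ac}\,u_au_c\;b_a\odot b_c\ \in\ F_{<e}. \tag{6}$$

Every $w$ is feasible below $1$.

**Theorem 3.** *For every $B$ and almost every $C$,*

$$\alpha(B,C)=\max\big\{h:\ \text{some } w \text{ with } \min_aw_a=1 \text{ is feasible below } h\big\}.$$

The system (6) is quadratic and has $O(K^2)$ stages, however large $\alpha$ is. It depends on $(w,h)$ only through the ordering of the numbers $w_a$, $w_a+w_c$ and $h$, so there are finitely many systems in all. The terms of (3) of degree three and higher do not appear in it.

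A simple recursion produces one choice of weights. Start from $F_1=\{0\}$, and for $e=1,2,\dots$ do the following.

1. If $F_e\not\subseteq\mathrm{Im}\,\Phi$, stop and put $\alpha_0(B)=e$.
2. Otherwise, let $S_e$ be the union of the supports of the vectors in $\Phi^{-1}(F_e)$.
3. Give weight $w_a=e$ to each $a\in S_e$ that has no weight yet. Form $F_{e+1}$ by (5).

Put $\alpha_0(B)=\infty$ if the recursion never stops. For $e>1$, nothing changes unless $e$ is a sum of two assigned weights. Hence $O(K^2)$ linear algebra computations suffice.

**Theorem 4.** *If $\Phi$ is injective, then $\alpha=1$ for every $C$. Suppose that it is not.*

*(a) For every $C$, we have $\alpha\ge\alpha_0(B)\ge2$.*

*(b) If $\dim\ker\Phi=1$, then $\alpha=\alpha_0(B)$ for almost every $C$.*

*(c) Let Assumptions 1–3 hold and let the data be Gaussian. For almost every $C$, there is $\kappa>0$ with the following property. For every $k$ and all large $n$, any interval for $\beta_k$ that is honest over $\Theta_K^I$ has length at least $\kappa n^{-1/(2\alpha_0)}$, with $\mathbb P_\theta$-probability at least $1-3\gamma$.*

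**Example.** Take three factors and five features, with

$$B=\frac16\begin{pmatrix}1&2&2\\2&1&-2\\2&-2&1\end{pmatrix}.$$

The last row is $\beta^\top$. The kernel of $\Phi$ is spanned by $(1,1,1)^\top$, and $F_2=\mathbb R^3$. Thus $\alpha_0=2$. Assumption 3 holds for almost every $C$, as shown in Appendix E.1, and the optimal rate is then $n^{-1/4}$.

### 4.3 The range of possible rates

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $s=\max_j\|A_{j\cdot}\|_0$.*

*(a) For every $B$ and almost every $C$, either $\alpha=\infty$ or*

$$\alpha\le8\cdot2^{\min(2s,\sqrt{2K})}.$$

*(b) If $C$ is diagonal, or if $s\le2$, then $\alpha\in\{1,\infty\}$.*

*(c) For every $B$ and $C$, either $\alpha=\infty$ or $\alpha\le(2K)^K$.*

Assumption 3 excludes $\alpha=\infty$. The example above shows that (b) fails at $s=3$.

**Theorem 6.**

*(a) For each integer $h\ge2$, there are an integer $m\le2\log_2h$ and a pattern with*

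$$K<\binom{3m+3}{2},\qquad s\le12m+9,$$

*in which $Y$ is a child of every factor. For almost every $(B,C)$ with this pattern, and every $\Gamma$, Assumption 3 holds and $\alpha=h$. If $h$ is a power of two, one can take $m=\log_2h$.*

*(b) For each $m\ge1$, there is a parameter satisfying Assumptions 1–3 with $K=15m-2$, $s\le20$ and $\alpha=2^m$.*

In part (a), Assumption 2 holds on a nonempty open set of loadings. Taking $h=2^m$ shows that Theorem 5(a) has the right order in both $s$ and $K$. Part (b) shows that its exceptional set cannot be removed.

**Remark 1 (Unrestricted factor analysis).** Any loading matrix of rank $K$ can be brought to the form (2) by reordering the variables and changing the factor basis. This operation preserves null sets of factor covariances.

The bound on $\|\Gamma'-\Gamma\|$ in Proposition 1(b) uses neither the $\ell_1$-constraints nor the condition on $\beta$. The same is true of the inequality $\|\Gamma_x-\Gamma\|\ge\|x\|_\infty$, and of Theorems 3, 4(a,b) and 5(a,c). The proof of Theorem 2 therefore shows that $n^{-1/(2\alpha)}$ is the optimal rate for $\Gamma$ in the unrestricted $K$-factor model, under Assumption 3.

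**Remark 2 (A few factors suffice).** Let $T$ be a set of factors. Since $D-D(C+D)^{-1}D=D(I_K+\Omega D)^{-1}$, restricting $f$ to vectors supported on $T$ gives

$$\alpha(B,C)\ge\alpha\big(B_{\cdot T},(\Omega_{TT})^{-1}\big).$$

One slow group of factors thus limits the rate in a model of any size, however well the other factors are measured.

## Appendix A. Proofs of Proposition 1 and Theorem 2

### A.1 Proof of Proposition 1

**(a)** The positivity constraints and the strict $\ell_1$-inequalities persist for small $x$, so $\theta_x\in\Theta_K^I$. The claims about $\Sigma(\theta_x)$ and $\beta_x$ follow from the construction. Since $\beta$ has no zero entry, $\|\beta_x-\beta\|\asymp\|x\|$. The orbit of $\beta$ under signed permutations is finite, so $d(\beta_x,\beta)=\|\beta_x-\beta\|$ for small $x$.

**(b)** If $\alpha=\infty$, part (a) gives a small $x\ne0$ with $\Sigma(\theta_x)=\Sigma$. This contradicts Assumption 3.

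Put $\eta=\|\Sigma(\theta')-\Sigma\|$. As $\eta\to0$, the positive semidefinite matrices $L'$ and $\Gamma'$ stay bounded. Each limit point is a decomposition of the kind in Assumption 3. Hence $\Gamma'\to\Gamma$, uniformly in $\theta'$.

Let $x$ be the diagonal of $(\Gamma-\Gamma')_{II}$. Then

$$L'_{II}=C+D_x+O(\eta),\qquad L'_{JI}=BC+O(\eta).$$

For small $\eta$ the first matrix is invertible. Since $L'$ has rank $K$,

$$L'_{JJ}=L'_{JI}(L'_{II})^{-1}L'_{IJ}. \tag{7}$$

The off-diagonal entries of (7) give $f(x)=O(\eta)$, so $\|x\|\lesssim\eta^{1/\alpha}$ by (4). The diagonal entries then give $\|\Gamma'-\Gamma\|\lesssim\eta^{1/\alpha}$.

Put $G=A'_{I\cdot}$ and

$$B'=L'_{JI}(L'_{II})^{-1}=B+O(\eta^{1/\alpha}).$$

Then $G$ is invertible and $\bar A'_{J\cdot}=B'G$. The rows of $G$ have $\ell_1$-norm at most one. Hence $\|A'_{j\cdot}\|_1\le\|B'_{j\cdot}\|_1<1$ for every feature $j\in J$. All pure variables of $\theta'$ therefore lie in $I$, and $G$ is a signed permutation. The row of $Y$ now gives $d(\beta',\beta)\lesssim\eta^{1/\alpha}$.

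**(c)** Suppose not. Then there are $\Gamma_n\to0$ and nonzero diagonal matrices $\Lambda_n\preceq\Gamma_n$ such that $L+\Lambda_n\succeq0$ has rank at most $K$.

Let $N=(-B,\ I_r)^\top$, so that $LN=0$. No row of $N$ is zero, because $b_a=0$ would give $f(te_a)=0$. We have

$$\sum_i(\Lambda_n)_{ii}\|N_{i\cdot}\|^2=\mathrm{tr}\,N^\top(L+\Lambda_n)N\ge0.$$

Together with $\Lambda_n\preceq\Gamma_n$, this forces $\Lambda_n\to0$. Apply (7) to $L+\Lambda_n$. The diagonal $x_n$ of $(\Lambda_n)_{II}$ satisfies $f(x_n)=0$, so $x_n=0$ for large $n$. Then (7) gives $\Lambda_n=0$, a contradiction. ∎

### A.2 Proof of Theorem 2

**(a)** Let $x_n$ be a minimizer in (4) at $t=\kappa_1\delta_n$, and put $\theta_n=\theta_{x_n}$. By Proposition 1(a),

$$\|\Sigma(\theta_n)-\Sigma\|\lesssim\kappa_1^\alpha n^{-1/2},\qquad d(\beta_{x_n},\beta)\gtrsim\kappa_1\delta_n.$$

The Kullback–Leibler divergence between the two sample laws is $O(n\|\Sigma(\theta_n)-\Sigma\|^2)$. For small $\kappa_1$, Pinsker's inequality bounds their total variation distance by $\gamma$.

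Choose $\kappa$ so that $d(\beta_{x_n},\beta)\ge2\kappa\delta_n$. No estimate is at distance less than $\kappa\delta_n$ from both coefficients. One of the two error probabilities is therefore at least $(1-\gamma)/2\ge1/3$.

Under $\theta$, an honest set contains $\beta$ with probability at least $1-\gamma$. It contains $\beta_{x_n}$ with probability at least $1-2\gamma$. This proves the bound on the diameter.

**(b)** We have $\Delta_K\le\|\widehat\Sigma-\Sigma\|=O_P(n^{-1/2})$. Consider the sums of a positive semidefinite matrix of rank less than $K$ and a nonnegative diagonal matrix. They form a closed set, which excludes $\Sigma$ by Assumption 3. Hence $\widehat K=K$ with probability tending to one, and $\|\Sigma(\widehat\theta)-\Sigma\|=O_P(n^{-1/2})$. Apply Proposition 1(b).

**(c)** Coverage follows from the definition of $q_n$, and $q_n=O(n^{-1/2})$. When $q_n\le1/2$, every $\theta'$ in the definition of $\mathcal C_n$ satisfies $\|\Sigma(\theta')-\widehat\Sigma\|\le2q_n\|\widehat\Sigma\|$. Apply Proposition 1(b) again. ∎

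## Appendix B. Proof of Theorem 3: the formula for the exponent

### B.1 A transversality lemma

Fix $w$ and $h$. In this subsection $e$ ranges over the elements of $E_w$ below $h$. Define the increasing subspaces

$$M_e=\{x:\ x_a=0\text{ if }w_a>e,\ \ \Phi x\in F_e\}.$$

Every solution of (6) has $x^e\in M_e$. Let $\mathcal X$ be the open subset of $\prod_eM_e$ on which all the $u_a$ are nonzero. The left sides of (6) define a map

$$g_\Omega:\mathcal X\to\prod_eF_e/F_{<e}.$$

Feasibility means that $g_\Omega$ has a zero.

**Lemma 7.** *Let $B$ be any matrix with $k$ columns. For almost every symmetric $\Omega$, the following hold for all $w$ and $h$.*

*(i) The derivative of $g_\Omega$ is surjective at each of its zeros.*

*(ii) If $w$ is feasible below $h$, then $\dim F_{<h}\le k$.*

*Proof.* We use the parametric form of Sard's theorem (Guillemin and Pollack, 1974, Chapter 2). It states that if zero is a regular value of a smooth map $(\Omega,\xi)\mapsto g_\Omega(\xi)$, then it is a regular value of $g_\Omega$ for almost every $\Omega$.

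The variable $\Omega_{ac}$ occurs only in the component $e=w_a+w_c$. Its coefficient is a nonzero multiple of $b_a\odot b_c$, and these vectors span $F_e/F_{<e}$. The derivative with respect to $\Omega$ alone is thus surjective everywhere on $\mathcal X$. There are finitely many distinct systems, so (i) follows.

Now add to $x^e$ an element of $M_{e'}$, where $e'<e$. This changes no $u_a$, and it changes $\Phi x^e$ by an element of $F_{<e}$. So it leaves $g_\Omega$ unchanged. Write $M_{<e}$ for the preceding space in the chain, or $\{0\}$ if there is none. The derivative of $g_\Omega$ has rank at most

$$\sum_e\dim(M_e/M_{<e})\le k.$$

The target has dimension $\dim F_{<h}$, so (ii) follows from (i). ∎

### B.2 Main proof of Theorem 3

**Step 1: an optimal curve gives feasible weights.** Choose minimizers $x(t)$ in (4) that form a power series in a root of $t$. Let $w_a$ be the order of $x_a(t)$, and let $x^e$ be the coefficient of $t^e$. Then $\min_aw_a=1$.

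Consider the coefficient of $t^e$ in (3). The linear term contributes $\Phi x^e$. The term indexed by $(a,c)$ contributes:

- nothing, if $w_a+w_c>e$;
- $-\Omega_{ac}u_au_c\,b_a\odot b_c$, if $w_a+w_c=e$;
- an element of $F_{<e}$, if $w_a+w_c<e$.

The coefficient vanishes for $e<\alpha$. Hence $w$ is feasible below $\alpha$.

**Step 2: feasible weights give a curve.** Take $\Omega$ outside the null set of Lemma 7. Let $w$ be feasible below $h>1$, with $\min_aw_a=1$, and let $\xi_0$ be a zero of $g_\Omega$. For $\xi=(x^e)$ near $\xi_0$, put

$$x(t,\xi)=\sum_et^ex^e.$$

Write $t=\tau^q$, where $q$ is a common denominator of the finite weights. If $w_a<h$, then $t^{-w_a}x_a(t,\xi)$ is a polynomial in $(\tau,\xi)$ that equals $u_a$ at $\tau=0$. If $w_a\ge h$, then $x_a(t,\xi)=0$.

Split $f(x(t,\xi))=f_0+f_1$, where $f_1$ collects the terms of the double sum in (3) with $w_a+w_c\ge h$. Then $f_1=O(t^h)$, and $f_1=0$ if $h=\infty$. The part $f_0$ lies in $F_{<h}$.

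Choose a complement $G_e$ of $F_{<e}$ in $F_e$, so that $F_{<h}=\bigoplus_eG_e$. The term $t^{e'}\Phi x^{e'}$ lies in $F_{e'}$, so it has a component in $G_e$ only if $e'\ge e$. Likewise, the term indexed by $(a,c)$ has a component in $G_e$ only if $w_a+w_c\ge e$. The $G_e$-component of $f_0$ is therefore

$$t^e\,\widetilde g_e(\tau,\xi),$$

where $\widetilde g$ is analytic near $(0,\xi_0)$ and $\widetilde g(0,\cdot)=g_\Omega$.

By Lemma 7(i) and the implicit function theorem, there is $\xi(\tau)\to\xi_0$ with $\widetilde g(\tau,\xi(\tau))=0$. Along this curve, $\|x\|\asymp t$ and $f(x)=f_1$. Thus $\alpha\ge h$. ∎

## Appendix C. Proof of Theorem 4: the recursion

If $\Phi$ is injective, then $\|f(x)\|\asymp\|x\|$ near zero, so $\alpha=1$.

Otherwise, fix a unit vector $x^1\in\ker\Phi$. Let $\Pi_0$ and $\Pi$ be the orthogonal projections onto $\ker\Phi$ and $\mathrm{Im}\,\Phi$. The map $x\mapsto(\Pi_0x,\Pi f(x))$ is an analytic diffeomorphism near zero. Let $x(t)=\sum_{e\ge1}x^et^e$ be the preimage of $(tx^1,0)$.

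Write $\sum_ez_et^e$ for the double sum in (3) along this curve. Then

$$\Phi x^e=\Pi z_e,\qquad f(x(t))=-\sum_e(\mathrm{Id}-\Pi)z_e\,t^e. \tag{8}$$

**(a)** We show by induction that $x^e$ is supported on $S_e$ for $e<\alpha_0$. This holds for $e=1$. Suppose that it holds for all smaller indices, and that $e\le\alpha_0$. Put $u_a=x_a^{w_a}$. As in Step 1 of Appendix B.2,

$$z_e-\sum_{w_a+w_c=e}\Omega_{ac}u_au_c\;b_a\odot b_c\in F_{e-1}. \tag{9}$$

In particular $z_e\in F_e$. If $e<\alpha_0$, then $z_e\in\mathrm{Im}\,\Phi$. Hence $\Phi x^e=z_e\in F_e$, which completes the induction.

By (8), $f(x(t))=O(t^{\alpha_0})$, and $f(x(t))=0$ if $\alpha_0=\infty$. So $\alpha\ge\alpha_0$. Also $\alpha_0\ge2$, because $F_1=\{0\}$.

**(b)** We may assume that $\alpha_0$ is finite. Every small $x$ has coordinates $(tx^1,y)$ under the diffeomorphism. We have $\|f(x)\|\ge\|y\|$ and $\|f(x)-f(x(t))\|\lesssim\|y\|$. Therefore

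$$\|f(x)\|\asymp\|y\|+\|f(x(t))\|,$$

and $\alpha$ is the order of $f(x(t))$.

We claim that, if $w_a<\alpha_0$, then $u_a$ is a nonzero polynomial in the entries $\Omega_{a'c'}$ with $w_{a'}+w_{c'}\le w_a$. For $w_a=1$ it is a nonzero constant, since $S_1$ is the support of $x^1$.

Suppose that the claim holds for all weights below $e$. Let $\psi$ be a nonzero linear functional on $F_e$ that vanishes on $F_{e-1}$. By (9),

$$\psi(z_e)=\sum_{w_a+w_c=e}\Omega_{ac}\,u_au_c\,\psi(b_a\odot b_c).$$

The entries $\Omega_{ac}$ displayed here occur in none of the $u_a$ in the sum. At least one of their coefficients is nonzero. So $\psi(z_e)$ is a nonzero polynomial.

If $w_a=e<\alpha_0$, take $\psi(\Phi x)=x_a$. This functional is well defined because $a\notin S_1$. It vanishes on $F_{e-1}$ and not on $F_e$, by the definition of $w_a$. Since $\psi(z_e)=u_a$, the claim follows.

At $e=\alpha_0$, take for $\psi$ a coordinate of $\mathrm{Id}-\Pi$ that does not vanish on $F_e$. By (8), $f(x(t))$ has order exactly $\alpha_0$ for almost every $\Omega$.

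**(c)** By Proposition 1(a),

$$\beta_{x(t)}-\beta=-t\,\Omega D_{x^1}\beta+O(t^2).$$

The vector $D_{x^1}\beta$ is nonzero and does not depend on $\Omega$. So every entry of $\Omega D_{x^1}\beta$ is nonzero for almost every $\Omega$. Repeat the proof of Theorem 2(a) along this curve, with $t=\kappa_1n^{-1/(2\alpha_0)}$. ∎

**Remark 3.** Suppose that $C$ is block diagonal for a fixed partition of the factors. Then so is $(C+D_x)^{-1}$, and (3) contains only terms with $a$ and $c$ in the same block. Restrict (5) to those terms. The proofs of (a) and (b) then apply unchanged, with "almost every" taken among block diagonal covariances.

## Appendix D. Proof of Theorem 5: upper bounds on the exponent

### D.1 Proof of part (a)

Exclude the null sets of Lemma 7 for $(B,\Omega)$ and for all the pairs $(B_{RT},\Omega_{TT})$, where $R$ is a set of rows and $T$ a set of columns. We may assume that $2<\alpha<\infty$. Let $w$ be feasible below $\alpha$, with $\min_aw_a=1$. Put

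$$U_e=\mathrm{span}\{b_a:w_a\le e\},\qquad \rho=\dim\mathrm{span}\{b_a:w_a<\alpha/2\}.$$

**Step 1: every doubling adds a dimension.** We claim that $U_{2e}\ne U_e$ whenever $e\ge1$ and $2e<\alpha$.

Suppose that $U_{2e}=U_e$, and replace all weights above $2e$ by infinity. The equations (6) of degree at most $2e$ are unchanged. Every product $b_a\odot b_c$ of two remaining columns is a combination of products of columns of weight at most $e$. It therefore lies in $F_{2e}$.

Each equation of degree $e'>2e$ is then solved by $x^{e'}=0$. This choice is allowed, since no remaining weight equals $e'$. The new weights are feasible below $\infty$, so Theorem 3 gives $\alpha=\infty$, a contradiction.

No column of $B$ is zero, so $\dim U_1\ge1$. Let $k\ge0$ be the largest integer with $2^{k+1}<\alpha$. The claim gives $\rho\ge\dim U_{2^k}\ge k+1$. Hence

$$\alpha\le2^{k+2}\le2^{\rho+1}. \tag{10}$$

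**Step 2: there are few dimensions.** Choose a set $R$ of $\rho$ rows such that the columns of weight below $\alpha/2$, restricted to $R$, span $\mathbb R^R$. Their products lie in $F_{<\alpha}$. Restricted to the pairs in $R$, these products span a space of dimension $\binom\rho2$. Lemma 7(ii) gives $\binom\rho2\le K$, so

$$\rho\le\sqrt{2K}+1.$$

If $\rho\ge2$, choose $R'\subset R$ of size $\rho-1$ that omits $Y$. Let $T$ be the set of factors with a child in $R'$. Then $|T|\le s(\rho-1)$.

Restrict (6) to the pairs in $R'$. All terms that involve a factor outside $T$ vanish. So $w_T$ is feasible below $\alpha$ for $(B_{R'T},\Omega_{TT})$. Lemma 7(ii) now gives

$$\binom{\rho-1}2\le s(\rho-1),$$

that is, $\rho\le2s+2$. Insert the two bounds on $\rho$ in (10). ∎

### D.2 Proof of parts (b) and (c)

**(b)** If $C$ is diagonal, then $f(x)=\Phi\widetilde x$, where $\widetilde x_a=x_aC_{aa}/(C_{aa}+x_a)$. The map $x\mapsto\widetilde x$ is a diffeomorphism near zero, so $\alpha\in\{1,\infty\}$.

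Now let $s\le2$. Suppose that $\Phi x=0$ and $x_a\ne0$. We show that $\alpha=\infty$.

If $Y$ is the only child of $a$, then $f(te_a)=0$. Otherwise, let the feature $j$ be a child of $a$. The equation for the pair $\{j,Y\}$ forces $j$ to load on a second factor $c$, with $x_c\ne0$. It loads on no others.

Let $j'$ be any other feature that is a child of $a$ or $c$. The equation for $\{j,j'\}$ forces $j'$ to load on exactly $a$ and $c$. Restrict all rows of $B$ to these two coordinates. The rows of $j$, $j'$ and $Y$ are then nonzero, and pairwise orthogonal for the nondegenerate form $\mathrm{diag}(x_a,x_c)$ on $\mathbb R^2$. Hence they are parallel.

So either $j$ and $Y$ are the only children of $a$ and $c$, or $b_a$ and $b_c$ are parallel. In both cases, the products of $b_a$ and $b_c$ span a line. On the coordinate plane of $a$ and $c$, the map $f$ is thus a scalar function with nonzero gradient, times a fixed vector. It vanishes on a curve through zero.

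**(c)** Gwoździewicz (1999) proved that a real polynomial $Q$ of degree $\ell$ in $K$ variables, with an isolated zero at the origin, satisfies $|Q(x)|\gtrsim\|x\|^{(\ell-1)^K+1}$ near zero. Apply this to

$$Q(x)=\|\det(C+D_x)f(x)\|^2,$$

whose degree is at most $2K$. We obtain $2\alpha\le(2K-1)^K+1$. ∎

## Appendix E. Proof of Theorem 6: patterns with a prescribed exponent

### E.1 A lemma on identification

For a nonempty set $S$ of variables, consider the vectors in the column space of $\bar A$ that are supported on $S$. Let $d_S$ be the dimension of this space, and let the columns of the $|S|\times d_S$ matrix $H_S$ form a basis of it. Put

$$\rho_S=|S|-d_S,\qquad\mathcal H_S=\{H_S^\top DH_S:\ D\text{ diagonal}\}.$$

For a set $T$ of factors, let $N(T)$ be the set of their children.

**Lemma 8.** *Suppose that $\dim\mathcal H_S<\binom{\rho_S+1}2$ for every nonempty $S$. Then Assumption 3 holds for almost every $C$ and every $\Gamma$.*

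*The hypothesis holds for almost every $B$ with a given pattern, provided that $|T|<\binom{|N(T)|}2$ for every nonempty $T$.*

*Proof.* Suppose that $\mathrm{rank}(L+\Lambda)\le K$ for a diagonal matrix $\Lambda$ with support $S\ne\emptyset$. We drop the subscript from $d_S$, $\rho_S$ and $H_S$.

Choose an invertible $G$ such that the first $d$ columns of $\bar AG$ are those of $H$, padded with zeros. Its other $K-d$ columns remain independent when restricted to $S^c$. Let $\Psi$ be the leading $d\times d$ block of $G^\top\Omega G$.

Take the Schur complement of the last $K-d$ factors in the new basis. This writes $L$ as $H\Psi^{-1}H^\top$, padded with zeros, plus a matrix $RR^\top$. Here $R$ has $K-d$ columns and $R_{S^c\cdot}$ has full column rank. Therefore

$$\mathrm{rank}(L+\Lambda)=K-d+\mathrm{rank}\big(\Lambda_{SS}+H\Psi^{-1}H^\top\big).$$

The last matrix must have nullity at least $\rho$, which is impossible if $d=0$. The two Schur complements of

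$$\begin{pmatrix}\Lambda_{SS}&H\\H^\top&-\Psi\end{pmatrix}$$

have equal nullity. So $\Psi+H^\top\Lambda_{SS}^{-1}H$ has nullity at least $\rho$ as well.

The symmetric matrices of nullity at least $\rho$ form a set that is empty or has codimension $\binom{\rho+1}2$. By hypothesis, its sum with $\mathcal H_S$ has positive codimension. That sum contains $\Psi$, and the linear map $\Omega\mapsto\Psi$ is surjective. So $\Omega$ lies in a null set. A union over $S$ proves the first claim.

For the second claim, we may assume that $d\ge1$. For almost every $B$, the rank of $\bar A_{S^c\cdot}$ is the size of a maximum matching in its pattern. Let $G_T$ consist of $N(T)$ and the pure variables of $T$. By the deficiency form of Hall's theorem,

$$d=K-\mathrm{rank}\,\bar A_{S^c\cdot}=\max_T\big(|T|-|G_T\setminus S|\big).$$

A maximizer $T$ satisfies $|T|\ge d$ and $|N(T)|=|G_T|-|T|\le|S|-d=\rho$. Hence $d<\binom\rho2$, and

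$$\dim\mathcal H_S\le|S|=d+\rho<\binom{\rho+1}2.\qquad∎$$

In the example of Section 4.2, any three rows of $\bar A$ are independent. If $|S|\le3$, then $d_S=0$. If $|S|\in\{4,5\}$, then $\rho_S=3$ and $\dim\mathcal H_S\le3$. If $|S|=6$, then $\rho_S=3$, and the relation $B^\top B=I_3/4$ gives $\dim\mathcal H_S\le5$. So the lemma applies.

### E.2 Main proof of part (a)

The binary expansion of $h$ gives a sequence

$$v_1=1,\quad v_2=2,\quad\dots,\quad v_{m+1}=h,\qquad v_{\ell+1}\in\{2v_\ell,\ v_\ell+1\},$$

with $m\le2\log_2h$. If $h$ is a power of two, we use only doublings. Call $\ell$ *additive* if $2\le\ell\le m$ and $v_{\ell+1}=v_\ell+1$.

**Step 1: the pattern.** Divide $J$ into triples $V_\ell=\{j_{\ell1},j_{\ell2},j_{\ell3}\}$, for $0\le\ell\le m$, with $Y=j_{01}$. We assign an *owner* to pairs of variables in $J$ as follows.

- The pair $V_\ell\setminus\{j_{\ell i}\}$ is owned by $j_{\ell+1,i}$.
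- If $\ell$ is additive, the pair $\{j_{\ell1},j_{02}\}$ is owned by $j_{\ell+1,2}$.
- Every other pair is owned by its member in the later triple.

We call the pairs of the first two kinds the *deferred pairs* of $V_\ell$. The deferred pairs of $V_m$ have no owner, and form a set $P_{m+1}$. For $1\le\ell\le m$, let $P_\ell$ be the set of pairs with an owner in $V_\ell$.

For each $\pi\in P_\ell$ with $\ell\le m$, create a factor of *level* $\ell$, also denoted by $\pi$. Its children are

$$\pi\cup\{\text{the owner of }\pi\}\cup V_{\ell-1}\cup\{Y\}.$$

Add one more factor $*$, of level 1, with children $V_0\cup\{j_{11}\}$.

Since $|P_{m+1}|\ge3$, we have $K<\binom{3m+3}2$. A feature in $V_\ell$ belongs to $3m+2$ pairs, and owns at most two others. It also loads on at most $9m+4$ factors in $P_{\ell+1}$, and possibly on $*$. Hence $s\le12m+9$.

**Step 2: identification.** Let $T$ be a nonempty set of factors, with highest level $\ell$. Then $N(T)$ contains $V_{\ell-1}$ and $k\in\{1,2,3\}$ members of $V_\ell$. The factors in $T\setminus\{*\}$ are distinct pairs in $N(T)$.

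They include none of the $\binom k2$ pairs inside $V_\ell$. They also omit the $3-k$ pairs inside $V_{\ell-1}$ whose owners are outside $N(T)$. Since $\binom k2+3-k\ge2$, we obtain

$$|T|\le\binom{|N(T)|}2-1.$$

Lemma 8 gives Assumption 3 for almost every $(B,C)$.

**Step 3: the Jacobian.** A factor of level $\ell$ has exactly one child in $V_\ell$, and none in later triples. If $\ell$ is additive, no such factor has both $j_{\ell1}$ and $j_{02}$ as children. Indeed, it would have to be a pair that contains $j_{02}$ and is owned by $j_{\ell1}$, and there is none.

It follows that a column of $\Phi$ of level $\ell$ vanishes on $P_{\ell+1},\dots,P_{m+1}$. So $\Phi$ is block triangular.

Let $\Phi_\ell$ be the square block with rows and columns indexed by $P_\ell$. Setting each $b_\pi$ equal to the indicator vector $\mathbf 1_\pi$ makes $\Phi_\ell$ the identity. Thus $\det\Phi_\ell$ is a nonzero polynomial in the loadings. For almost every $B$, we conclude that:

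1. $\mathrm{Im}\,\Phi$ consists of the vectors that vanish on $P_{m+1}$.
2. For $\ell\ge2$, if $\Phi x$ vanishes on $P_\ell,\dots,P_m$, then $x$ vanishes on all levels at least $\ell$.
3. The kernel of $\Phi$ is spanned by one vector, supported on level 1, with $x_*=1$.

By Theorem 4(b), it remains to show that $\alpha_0(B)=h$.

**Step 4: $\alpha_0\ge h$.** We prove by induction on $e<h$ that $F_e$ vanishes on $P_\ell$ whenever $v_\ell>e$. This is clear for $e=1$.

Assume it below $e$. By property 2, any factor with weight less than $e$ and a child in $V_k$, where $k\ge1$, has weight at least $v_k$.

Let $w_a+w_c\le e$, and suppose that $b_a\odot b_c$ is nonzero at a pair in $P_\ell$, where $\ell\ge2$. One member of that pair is a child of $a$, and the other is a child of $c$. There are three cases.

- If the pair meets $V_\ell$, then $w_a+w_c>v_\ell$.
- If it lies in $V_{\ell-1}$, then $w_a+w_c\ge2v_{\ell-1}\ge v_\ell$.
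- If it is $\{j_{\ell-1,1},j_{02}\}$, then $\ell-1$ is additive and $w_a+w_c\ge v_{\ell-1}+1=v_\ell$.

In each case $e\ge v_\ell$, which completes the induction. Taking $\ell=m+1$ and using property 1 gives $\alpha_0\ge h$.

**Step 5: $\alpha_0\le h$.** Let $\pi_{\ell i}=V_{\ell-1}\setminus\{j_{\ell-1,i}\}$. This is a factor of level $\ell$, with owner $j_{\ell i}$. Put $y_1=b_*\odot b_*$ and

$$y_{\ell+1}=\begin{cases}b_{\pi_{\ell1}}\odot b_*&\text{if }\ell\text{ is additive},\\ b_{\pi_{\ell1}}\odot b_{\pi_{\ell2}}&\text{otherwise}.\end{cases}$$

Each $y_\ell$ is nonzero at some deferred pair $\pi^\circ$ of $V_{\ell-1}$, and vanishes on $P_k$ for $k>\ell$. It involves none of the loadings that appear in $\Phi_\ell$.

We claim that, for $\ell\le m$ and almost every $B$, the vector $\Phi_\ell^{-1}(y_\ell|_{P_\ell})$ is nonzero at each $\pi_{\ell i}$. By Cramer's rule, we must consider the determinant of $\Phi_\ell$ with column $\pi_{\ell i}$ replaced by $y_\ell|_{P_\ell}$.

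Set $b_\pi=\mathbf 1_\pi$ for $\pi\in P_\ell\setminus\{\pi^\circ\}$, and $b_{\pi^\circ}=\mathbf 1_{\pi_{\ell i}}$. This respects the zeros of the pattern, because $\pi_{\ell i}\subset V_{\ell-1}$. The determinant becomes $\pm y_\ell(\pi^\circ)\ne0$. It is therefore a nonzero polynomial, which proves the claim.

On $P_1$, the kernel vector in property 3 equals $-\Phi_1^{-1}(y_1|_{P_1})$. So $*$ and the three factors $\pi_{1i}$ have weight 1.

Suppose that the factors $\pi_{\ell i}$ have weight at most $v_\ell$. Then $y_{\ell+1}\in F_{v_{\ell+1}}$. If $\ell<m$, the vector $y_{\ell+1}$ has a preimage under $\Phi$, by property 1. By property 2, the part of that preimage at level $\ell+1$ is $\Phi_{\ell+1}^{-1}(y_{\ell+1}|_{P_{\ell+1}})$. The claim shows that the factors $\pi_{\ell+1,i}$ have weight at most $v_{\ell+1}$.

By induction, $y_{m+1}\in F_h$. This vector is nonzero on $P_{m+1}$, so it is not in $\mathrm{Im}\,\Phi$. Hence $\alpha_0=h$. ∎

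### E.3 Proof of part (b)

Use the construction above with $v_\ell=2^{\ell-1}$. Keep only the pairs, and the corresponding factors, that lie in one of the sets $V_{\ell-1}\cup V_\ell\cup\{Y\}$. Keep the factor $*$ as well.

Level 1 then has 13 factors and each later level has 15, so $K=15m-2$. A feature loads on at most 5 factors of its own level and 15 of the next. So $s\le20$.

Take $C$ block diagonal, with one block for each level. A product of two columns of the same level vanishes on every discarded pair. These pairs therefore play no role in $f$.

Steps 3–5 apply to the retained pairs, since Step 5 now uses only products within one level. By Remark 3, $\alpha=2^m$ for almost every such $(B,C)$. Choose one whose feature rows in $B$ have $\ell_1$-norm below one. Proposition 1(c) gives Assumption 3 for all small $\Gamma$. ∎
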